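# Does a Clean Start Find Its Cluster? A Sample Size Threshold for Regression Fixed Point Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression Fixed Point Clusters are computed by alternating a least squares fit with outlier rejection, starting from a small random subset. The number of starts is based on the assumption that a start inside a homogeneous cluster leads to that cluster. This paper determines when the assumption holds for a normal cluster of $n$ points with $p\to\infty$ covariates, $n/p\to\infty$, and tuning constant $c>3$. From $p+1+s$ starting points the cluster is recovered if $n^2c^3s/p^3\to\infty$. If this quantity tends to zero, the algorithm freezes after one step, at a spurious cluster of about $p$ points. For the usual start with $p+2$ points the threshold is therefore $n\asymp(p/c)^{3/2}$, without logarithmic factors. Below it, the excess size of the spurious cluster has an exponential limit law, and a homogeneous sample has, on the logarithmic scale, as many Fixed Point Clusters as any dataset can have. Widening the first strip removes the threshold.

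## 1 Introduction

A Fixed Point Cluster (FPC) in the sense of Hennig (2000) is a set of observations that reproduces itself under two operations. A regression is fitted to the set by least squares (LS). Then all observations are collected whose squared residual is at most $c$ times the estimated error variance. The fixed point algorithm (FPA) iterates these operations from random sets of $p+2$ observations, where $p$ is the number of covariates.

In Section 7.3 of that paper the number of runs is derived from a working assumption: a run whose starting points all lie in a homogeneous, well separated cluster will find this cluster. We ask for which $n$, $p$ and $c$ this is true. The question also bears on Section 7.1 of the same paper, where the relation between these three numbers is left to simulation for lack of a theory.

We take the most favourable case, in which all observations come from one normal regression. Least squares on the whole sample is consistent when $n/p\to\infty$, and a consistent FPC then exists. The FPA needs more. Started from $p+1+s$ points, it succeeds or fails according to whether

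$$\Lambda:=\frac{n^2c^3s}{p^3}$$

tends to infinity or to zero.

Section 2 explains the exponents informally, and Section 3 fixes the setup. The main result is Theorem 4.4. Section 5 draws consequences for the implementation, Section 6 concludes, and Section 7 contains the proofs.

The closest earlier work is the consistency theory of Hennig (2000, 2003) and the computational study of Hennig (2002). That theory keeps $p$ fixed and shows that consistent FPCs exist, without saying which starts reach them. Johansen and Nielsen (2013) and Jiao and Nielsen (2016) analyse essentially the same iteration, as the iterated Huber-skip estimator, in fixed dimension and from a consistent initial estimator. In growing dimension, Bhatia, Jain and Kar (2015) and Shen and Sanghavi (2019) obtain nearly linear sample sizes for iterated trimming. There the number of retained points is prescribed, which excludes the collapse found here. Hawkins and Olive (2002) study the weaknesses of elemental starts under contamination. Silva-Sánchez and Lederman (2025) and Lederman et al. (2026) show that Lloyd's $k$-means algorithm freezes when the dimension is large compared with the sample size, whereas here $p/n\to0$. We know of no earlier result on either side of the threshold.

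For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $A^+$ denote the operator norm, the Frobenius norm and the pseudoinverse. An index set used as a subscript selects rows or entries. $C$ and $\kappa$ are positive absolute constants that may change from line to line. "Whp" means with probability tending to one, and $A\asymp_P B$ means that $A/B$ and $B/A$ are bounded in probability. We write $Pf$ for $\int f\,dP$.

## 2 Thin strips and degrees of freedom

This section is heuristic and is not used in the proofs.

An LS fit to $p+1+s$ points estimates the error scale to the right order, but its slope is wrong by about $\sqrt{p/s}$. Its strip, of half-width $h\approx\sqrt c$, cuts steeply through the data and catches only $J\approx n\sqrt{cs/p}$ further points. Their residuals are nearly uniform on $[-h,h]$.

If $J\gg p$, the next variance estimate is about $h^2/3$. The squared width is multiplied by $c/3$, so the strip grows when $c>3$. If $J\ll p$, the new fit has only about $J$ residual degrees of freedom among $p+J$ points. It absorbs all but a fraction $J/p$ of the new squared residuals, and the multiplier becomes

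$$\frac c3\cdot\frac Jp\approx\sqrt\Lambda .$$

One step does not settle the matter. A shrinking strip also moves, by more than its new width, and may keep collecting points. A growing strip has to pass sizes at which spurious FPCs may stop it. The whole trajectory must be controlled, with the same observations used at every step.

## 3 The fixed point algorithm in growing dimension

### 3.1 Definitions

Let $x_i=(g_i',1)'$, where $(g_i',y_i)'$, $i=1,\dots,n$, are i.i.d. $\mathcal N(0,\mathbf I_{p+1})$. Every regression with nondegenerate normal covariates and normal errors reduces to this case by equivariance (Hennig 2000, Remark 3.4). The true parameters are $\beta=0$ and $\sigma^2=1$. Put $z_i=(g_i',y_i,1)'$, with law $P$ and empirical distribution $P_n$. A *strip* is a set $S(v,t)=\{z:|z'v|\le t\}$.

For $w\subseteq\{1,\dots,n\}$ with $j(w):=|w|-p-1\ge1$, let $\hat\beta(w)$ be the LS estimator, $M(w)$ its residual sum of squares, and $\hat\sigma^2(w)=M(w)/j(w)$. The FPA starts from a set $w^0$, chosen independently of the data, with $j(w^0)=s$. It iterates

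$$w^{k+1}=\{i:(y_i-x_i'\beta_k)^2\le c\sigma_k^2\},\tag{3.1}$$

where $\beta_k,\sigma_k^2,M_k,j_k$ belong to $w^k$. The strip in (3.1) is called $S_k$. An FPC is a set left unchanged by this step. Throughout, $n,s,c$ depend on $p$, and

$$p\to\infty,\qquad n/p\to\infty,\qquad 1\le s\le p,\qquad c\to c_\infty\in(3,\infty].\tag{3.2}$$

Two results of Hennig (2000) are used.

- By his Theorem 3.2, if $c>1$ and every set with $j(w)\ge1$ has a design of full rank, the FPA reaches an FPC $w^\infty$ in finitely many steps. The rank condition holds almost surely here.
- For $3<c<\infty$ and $\sigma^2>0$, let $f(\beta,\sigma^2)$ consist of the LS coefficient and the residual variance under $P$ conditioned on $\{(y-x'\beta)^2\le c\sigma^2\}$. By his Theorem 6.1, the only fixed point of $f$ is $(0,\sigma_*^2)$, where $\sigma_*^2$ is the positive solution of $\sigma^2=E(y^2\mid y^2\le c\sigma^2)$.

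We take $f$, $\sigma_*^2$ and $m_*:=P\{y^2\le c\sigma_*^2\}$ at $c=c_\infty$. For $c_\infty=\infty$ put $\sigma_*^2=m_*=1$. A run *recovers the cluster* if, in probability,

$$\|\hat\beta(w^\infty)\|\to0,\qquad\hat\sigma^2(w^\infty)\to\sigma_*^2,\qquad|w^\infty|/n\to m_*.\tag{3.3}$$

### 3.2 The initial fit

Write $\beta_0=(b',a_0)'$ and define

$$R=\sqrt{1+\|b\|^2},\qquad h=\sqrt c\,\sigma_0,\qquad J=\sqrt{2/\pi}\;nh/R,\qquad\alpha=J/p .$$

If the first strip is thin, $J$ is approximately the number of new points in it.

**Lemma 3.1 (Initial fit)** *The variables $\sigma_0^2$, $\|b\|^2$ and $a_0/R$ are independent. Their laws are $\chi^2_s/s$, the ratio $\chi^2_p/\chi^2_{s+1}$ of independent variables, and $\mathcal N(0,1/(p+1+s))$. Consequently*

$$R^2\asymp_P p/s,\qquad J\asymp_P n\sqrt{cs/p},\qquad c\alpha\asymp_P\sqrt\Lambda .$$

## 4 The threshold

The first two lemmas are conditional on $(\beta_0,\sigma_0)$. These values run through an arbitrary deterministic sequence with $b\ne0$ and

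$$a_0/R\to0,\qquad J\ge p^{1/3},\qquad s=o(J).\tag{4.1}$$

**Lemma 4.1 (Freezing)** *Assume (4.1), $\sigma_0=O(1)$, $c\alpha\to0$ and $s=o(c\alpha J)$. Then whp, uniformly in $k\ge1$,*

$$|w^k\triangle(w^0\cup w^1)|=o(J),\qquad j_k\sim J,\qquad\sigma_k^2\sim\alpha h^2/3,\qquad\|\beta_k-\beta_0\|=o(R).$$

**Lemma 4.2 (Growth)** *Assume (4.1) and $c\alpha\to\infty$. There is $\epsilon_0>0$, depending only on $c_\infty$, such that whp $P(S_k)\ge\epsilon_0$ for some $k$.*

The third lemma is unconditional.

**Lemma 4.3 (Wide strips)** *Fix $\epsilon_0>0$. The FPA started from the observations in a strip $S$ satisfies (3.3), uniformly over all strips with $P(S)\ge\epsilon_0$.*

In particular, an FPC satisfying (3.3) exists whatever the value of $\Lambda$. The issue is whether it is reached.

**Theorem 4.4 (Threshold)** *Assume (3.2).*

*(a) If $\Lambda\to\infty$, the FPA recovers the cluster.*

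*(b) If $\Lambda\to0$, the conclusions of Lemma 4.1 hold in probability. In particular,*

$$|w^\infty|/p\to1,\qquad\hat\sigma^2(w^\infty)\asymp_P\sqrt\Lambda\to0,\qquad\|\hat\beta(w^\infty)\|\asymp_P\sqrt{p/s}\to\infty .$$

*(c) If $s$ is fixed and $\Lambda$ has a limit in $(0,\infty)$, the probabilities of $\{|w^\infty|\le2p\}$ and of $\{|w^\infty|\ge m_*n/2\}$ both have positive lower limits.*

By (c), for fixed $s$ there is no critical constant. The conditions in (a) and (b) cannot be weakened to $\Lambda$ being above or below some number.

## 5 Consequences for the implementation

### 5.1 The tuning constant and the size of the start

With $s=1$, recovery requires $c\gg p/n^{2/3}$. This agrees in direction with Table 8.2 of Hennig (2000), although simulations with $p\le3$ cannot test an asymptotic statement. With $c$ fixed, the start needs $s\gg p^3/n^2$ points beyond an exact fit.

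Separation from other clusters does not help. Suppose that further observations are appended for which $|y|/(\sqrt p\,\|x\|)\to\infty$ uniformly. In case (b), $\sup_k(\|\beta_k\|+\sqrt c\,\sigma_k)=O_P(\sqrt p)$, so whp none of them is ever selected and the run is unchanged.

### 5.2 The spurious clusters

**Corollary 5.1** *Let $s=1$ and $\Lambda\to0$.*

*(a) $\displaystyle\frac{|w^\infty|-p-1}{n\sqrt{2c/(\pi p)}}$ converges in law to the standard exponential distribution.*

*(b) The number of FPCs of the sample is $(n/p)^{(1+o_P(1))p}$. No dataset of $n$ points with $p$ covariates has more than $(n/p)^{(1+o(1))p}$.*

### 5.3 A wider first strip

**Corollary 5.2** *Replace $\sigma_0^2$ by $(p/s)\sigma_0^2$ in the first step only. Under (3.2), the modified FPA recovers the cluster, without any condition on $\Lambda$.*

The modification changes neither the definition of an FPC nor the size of the start. In heterogeneous data a wider first strip may also collect points of nearby clusters, and the corollary does not assess this cost.

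## 6 Conclusion

A starting set free of outliers is not enough for the FPA. Its first strip must catch more than order $p/c$ new points, or the next fit nearly interpolates them and the scale estimate collapses. This gives the relation $n^2c^3s\asymp p^3$ between sample size, tuning constant, starting size and dimension. The results concern one normal cluster. Starts containing points of several clusters, and the exact success probability inside the critical window, remain open.

## 7 Proofs

### 7.1 Some known results

$G$ denotes a matrix with independent standard normal entries. See Vershynin (2018) where no other source is given.

**(T1)** For fixed matrices $D,A$,
$$\|DGA\|\le\|D\|_F\|A\|+\|D\|\|A\|_F+u\|D\|\|A\|.$$
If $G$ is $m\times d$, its smallest singular value is at least $\sqrt m-\sqrt d-u$. Each statement fails with probability at most $e^{-u^2/2}$ (Gordon 1985, with Gaussian concentration).

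**(T2)** Let $G$ be $m\times d$, $\ell=m-d+1\ge1$, and $v$ fixed. Except with probability $Cde^{-\kappa\ell}$,
$$\|G^+\|^2\le Cm/\ell^2,\qquad\|G^+\|_F^2\le2d/\ell,\qquad\|G^+v\|^2\le2\|v\|^2/\ell .$$
The first bound follows from Rudelson and Vershynin (2009, Theorem 1.1). The others hold because $u'(G'G)^{-1}u$ has law $1/\chi^2_\ell$ for unit $u$, and $G(G'G)^{-1/2}$ is independent of $G'G$.

**(T3)** Let $\Pi$ be a uniformly distributed projection of rank $\ell$ in $\mathbb R^m$, and $0<\epsilon<1$. Except with probability $Ce^{-\kappa\epsilon^2\ell}$, all $v$ in a fixed three-dimensional subspace satisfy $\|\Pi v\|^2=(1\pm\epsilon)(\ell/m)\|v\|^2$. For a fixed index set $F$ and $\ell+u^2\le m/16$, the principal submatrix satisfies
$$\|\Pi_{FF}\|\le4(\sqrt\ell+\sqrt{|F|}+u)^2/m$$
except with probability $2e^{-u^2/2}$. For the latter, apply (T1) to $\Pi=G(G'G)^{-1}G'$.

**(T4)** Let $Y$ have $m$ independent rows with second moment matrix $\mathbf I$ and subgaussian norm at most $C$. For a bounded set $T$ and a standard normal vector $g$,
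$$\sup_{v\in T}\big|\|Yv\|-\sqrt m\|v\|\big|\le C\Big(E\sup_{v\in T}|g'v|+u\sup_{v\in T}\|v\|\Big)$$
except with probability $2e^{-u^2}$ (Liaw et al. 2017).

**(T5)** Over a class of sets of VC dimension $d$, $E\sup|P_n-P|\le C\sqrt{d/n}$. Intersections of two strips form a class of VC dimension $O(p)$.

### 7.2 Proof of Lemma 3.1

Given the initial design $X_0$, the estimators $\beta_0\sim\mathcal N(0,(X_0'X_0)^{-1})$ and $s\sigma_0^2\sim\chi^2_s$ are independent. The conditional covariance of $b$ is the inverse of the centred scatter matrix of the $g_i$, which is Wishart with $p+s$ degrees of freedom. This gives the law of $\|b\|^2$. Finally $a_0=\bar y-\bar g'b$, and the sample means are independent of $(b,\sigma_0)$. ∎

### 7.3 Preparations for the proofs of Lemmas 4.1 and 4.2

Condition on $(\beta_0,\sigma_0)$ and rotate the covariates so that $b$ is a positive multiple of the first unit vector. Write $g_i=(\xi_i,H_i')'$ and put

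$$\nu=\|b\|/R,\quad r_i=y_i-x_i'\beta_0,\quad r_i^\circ=r_i1[i\notin w^0],\quad q_i=R\xi_i+\nu a_0,\quad\omega_i=q_i+\nu r_i^\circ .$$

Let $\Gamma=(\omega,H)$, an $n\times p$ matrix.

**Proposition 7.1** *Given $(\beta_0,\sigma_0,r^\circ)$, the rows of $\Gamma$ outside $w^0$ are i.i.d. standard normal and independent of the initial observations. An event that has probability $\epsilon$ for a standard normal $n\times p$ matrix has conditional probability at most $\sqrt{(p+1)\epsilon}$ for $\Gamma$.*

**Proof:** For $i\notin w^0$ we have $\omega_i=(\xi_i+\|b\|y_i)/R$, which is standard normal and independent of $(r_i,H_i)$.

By Bayes' formula, conditioning multiplies the density of the initial covariates by a constant times $\det(X_0'X_0)^{1/2}\exp(-\|X_0\beta_0\|^2/2)$. Now $\xi_i^2+(\|b\|\xi_i+a_0)^2=q_i^2+\text{const}$. So the density of $\Gamma_{w^0}$ relative to the standard normal law is proportional to the square root of the determinant of its centred scatter matrix. Under the standard normal law this root is a product of independent $\chi_l$ variables, $l=s+1,\dots,s+p$. Since $E\chi_l\ge l/\sqrt{l+1}$, the second moment of the density is at most $\prod_l(l+1)/l\le p+1$. Apply the Cauchy–Schwarz inequality. ∎

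The next inequality sharpens (11.4) of Hennig (2000), which corresponds to $\eta=1$.

**Proposition 7.2** *Let $w^+=w^{k+1}\setminus w^k$, $w^-=w^k\setminus w^{k+1}$ and $F=w^+\cup w^-$. Let $\Pi$ be the projection onto the LS residual space of $w^k\cup w^{k+1}$. If $\|\Pi_{FF}\|\le\eta$, then*

$$M_{k+1}\le M_k+c\sigma_k^2\big(\eta|w^+|-|w^-|/\eta\big).$$

**Proof:** Let $e,e^+,e^-$ be the vectors of residuals under $\beta_k$ on $w^k,w^+,w^-$, extended by zeros. Then $\Pi e=e$. Changing the responses on $w^-$ does not affect $M_{k+1}$, and adding observations cannot lower a residual sum of squares. Therefore

$$M_{k+1}\le\|\Pi(e+e^+-e^-/\eta)\|^2\le M_k-\frac2\eta\|e^-\|^2+\eta\Big(\|e^+\|^2+\frac{\|e^-\|^2}{\eta^2}\Big).$$

Now use $\|e^+\|^2\le c\sigma_k^2|w^+|$ and $\|e^-\|^2\ge c\sigma_k^2|w^-|$. ∎

### 7.4 Proof of Lemma 4.1

Steps 1–4 establish properties of the sample that hold whp. Step 5 is deterministic. Put

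$$W=w^0\cup w^1,\qquad Q=\alpha Jh^2/3,\qquad L=\sqrt\alpha\,J .$$

The assumptions give $\alpha\to0$, $h/R\to0$, $Q=o(J)$ and $\|r-r^\circ\|^2=s\sigma_0^2=o(Q)$.

Regressing $y$ on $x$ is equivalent to regressing $r$ on the design $X=(q,H,\mathbf 1)$. Write its coefficient as $\delta=(\theta,\gamma',a)'$, with $\delta_w$ for the LS fit on $w$ and $\delta_k=\delta_{w^k}$. With $\tilde\Gamma=(\Gamma,\mathbf 1)$, the residual of $i\notin w^0$ is

$$(1+\nu\theta)r_i-\tilde\Gamma_i'\delta.\tag{7.1}$$

**Step 1: The initial residuals.** The $r_i$, $i\notin w^0$, are i.i.d. $\mathcal N(-a_0,R^2)$. Their density is at most $J/(2hn)$ everywhere and asymptotic to this value on $[-h,h]$. By Chebyshev's inequality, whp

$$j(W)\sim J,\qquad\|r_W^\circ\|^2\sim Jh^2/3,\qquad\sum_{i\notin W}|h/r_i|^{3/2}\le3J.\tag{7.2}$$

Condition on such an $r^\circ$. It determines $W$, and $|r_i|>h$ outside $W$.

Let $\mathcal T$ be the family of subsets of $W$ with at most $2L+1$ elements. Then
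$$\log|\mathcal T|=O\big(J\sqrt\alpha\log(1/\alpha)+\log p\big)=o(J).$$
By Proposition 7.1 and $J\ge p^{1/3}$, we may treat $\Gamma$ as standard normal whenever the failure probability is exponentially small in $J$. Such bounds also survive a union over $\mathcal T$. In what follows, $V$ ranges over the sets $W\setminus T$, $T\in\mathcal T$, and all estimates are uniform in $V$.

**Step 2: The fits on $V$.** Let $\Pi_V$ project onto the orthogonal complement of the columns of $H_V$. Its rank is $\sim J$, and $|V|\sim p$. For standard normal $\Gamma$ it is uniformly distributed and independent of $\omega$.

The vectors $r_V^\circ,\omega_V,\mathbf 1_V$ have squared lengths asymptotic to $Jh^2/3$, $p$, $p$. Their cosines tend to zero. For $r_V^\circ$ and $\mathbf 1_V$ this holds because $r_V^\circ$ has $o(p)$ nonzero entries, and for the other pairs by normal tail bounds. So (T3) gives, uniformly in $(\lambda,\theta,a)$,

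$$\|\Pi_V(\lambda r^\circ-\theta\omega-a\mathbf 1)_V\|^2=(1+o(1))\big(\lambda^2Q+J\theta^2+Ja^2\big).\tag{7.3}$$

For $\lambda=1+\nu\theta$, the left side is the residual sum for the response $r^\circ$, minimized over $\gamma$. Its minimum over $(\theta,a)$ is $\sim Q$, because $Q=o(J)$. Replacing $r^\circ$ by $r$ changes the square root of this minimum by $o(\sqrt Q)$. For $\lambda=\nu\theta$, the left side is $\|\Pi_VX_V\delta\|^2$. Hence

$$M(V)\sim Q,\qquad\|X_V\delta\|^2\ge\tfrac12J(\theta^2+a^2)\quad\text{for all }\delta.\tag{7.4}$$

By (T2), $\|H_V^+\|^2\le Cp/J^2$, $\|H_V^+\|_F^2\le Cp/J$, and $\|H_V^+v\|^2\le C\|v\|^2/J$ for $v=r_V^\circ,q_V,\mathbf 1_V$. If $\delta=X_V^+v$, then $\theta$ and $a$ are linear functionals of $v$ with norm at most $\sqrt{2/J}$, by (7.4). The normal equations give

$$\gamma=H_V^+(v-\theta q_V-a\mathbf 1_V).\tag{7.5}$$

Since $\|q_V\|^2\le Cp$, it follows that

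$$\|X_V^+\|^2\le Cp/J^2,\qquad\|X_V^+\|_F^2\le Cp/J.\tag{7.6}$$

For $\delta=X_W^+r_W^\circ$, (7.3) gives $\theta^2+a^2\le2Q/J$, and then (7.5) gives $\|\gamma\|\le Ch$. The contribution of $r-r^\circ$ is of smaller order by (7.4) and (7.6), since $pQ/J^2=h^2/3$. Thus

$$\theta_W=o(1),\qquad a_W=o(h),\qquad\|\delta_W\|\le Ch.\tag{7.7}$$

**Step 3: The points outside $W$.** Condition also on the observations in $W$. Let $D$ be diagonal, with entries $|h/r_i|^{3/4}$ outside $W$ and zero on $W$. Then $\|D\|\le1$ and $\|D\|_F^2\le3J$. Apply (T1) with $u=\sqrt J$, treating the constant column by $\|D\mathbf 1\|=\|D\|_F$. By (7.6), whp $\|D\tilde\Gamma X_V^+\|^2\le Cp/J$ for all $V$. The same argument applies to $\delta_W$ by (7.7). Hence

$$\|D\tilde\Gamma\delta_W\|^2\le CJh^2,\qquad\|D\tilde\Gamma\delta\|^2\le CJh^2\,\|X_V\delta\|^2/Q\quad\text{for all }\delta.\tag{7.8}$$

Fix $0<\epsilon<1/4$. Call $i\notin W$ *exceptional* if its residual under $\delta_W$ is at most $\epsilon|r_i|$ in absolute value. By (7.1) and (7.7), a centred normal variable with standard deviation $\tau\le Ch$ must then fall into an interval of length $2\epsilon|r_i|$ at distance at least $|r_i|/2$ from zero. This has probability at most
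$$C\epsilon(|r_i|/\tau)e^{-r_i^2/(8\tau^2)}\le C\epsilon|h/r_i|^{3/2}.$$
The events are independent. By (7.2), whp at most $C\epsilon J$ points are exceptional.

**Step 4: Leverage.** For an absolute constant $K$, determined in Step 5 from (7.8), let

$$\mathcal I=\Big\{I\subseteq W^c:\sum_{i\in I}|r_i/h|^{1/2}\le KJ\Big\}.$$

Its members have at most $KJ$ elements. By (7.2) and $e^{-x}\le6/x^3$,

$$|\mathcal I|\le e^{KJ}\prod_{i\notin W}\big(1+e^{-|r_i/h|^{1/2}}\big)\le e^{(K+18)J}.$$

For $I,I'\in\mathcal I$ and $T\in\mathcal T$, put $U=W\cup I\cup I'$ and $F=T\cup I\cup I'$, and define $\Pi_U$ as in Step 2. Both $|F|$ and the rank of $\Pi_U$ are $O(J)$. Use (T3) with $u^2$ a large multiple of $J$. Whp, for all these choices,

$$\|(\Pi_U)_{FF}\|\le\eta:=C\alpha.\tag{7.9}$$

The LS residual space of any subset of $U$, extended by zeros, lies in the range of $\Pi_U$. So its projection also satisfies (7.9), and each of its vectors $e$ satisfies $\|e_F\|^2\le\eta\|e\|^2$. Note that $c\eta\to0$ and $\eta J=o(L)$.

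**Step 5: Induction.** First observe:

$$w^k\setminus W\in\mathcal I,\quad j_k\le3J\quad\Longrightarrow\quad|W\cap w^k\setminus w^{k+1}|\le L/2.\tag{7.10}$$

Otherwise choose $\lceil L/2\rceil$ of the removed points. Their squared residuals sum to at least $Lc\sigma_k^2/2$, and by Step 4 to at most $3\eta J\sigma_k^2$. This is impossible for large $p$.

We show for all $k\ge1$ that

$$|W\setminus w^k|\le L,\qquad w^k\setminus W\in\mathcal I,\qquad|w^k\setminus W|\le J,\qquad M_k\le e^{6c\eta}M(W).\tag{7.11}$$

These conditions imply $J/2\le j_k\le3J$. For $k=1$ they follow from $w^1\subseteq W$ and (7.10) at $k=0$. Suppose they hold up to $k$. None of the error terms below depends on $k$.

Put $V=W\cap w^k$. By Pythagoras and (7.4),
$$\|X_V(\delta_k-\delta_V)\|^2\le M_k-M(V)=o(Q),$$
and the same holds for $\delta_W$ in place of $\delta_k$. So $\Delta=\delta_k-\delta_W$ satisfies $\|X_V\Delta\|^2=o(Q)$. Then (7.4) and (7.6)–(7.8) yield

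$$\theta_k=o(1),\qquad\|\delta_k\|\le Ch,\qquad\|D\tilde\Gamma\Delta\|^2=o(Jh^2),\qquad\|D\tilde\Gamma\delta_k\|^2\le CJh^2.\tag{7.12}$$

Moreover $c\sigma_k^2=O(c\alpha h^2)=o(h^2)$. By (7.1), each $i\in w^{k+1}\setminus W$ therefore has $|\tilde\Gamma_i'\delta_k|\ge|r_i|/2$. Consequently

$$\sum_{i\in w^{k+1}\setminus W}|r_i/h|^{1/2}\le4\|D\tilde\Gamma\delta_k\|^2/h^2\le KJ,$$

where $K$ depends only on the first constant in (7.8). If such an $i$ is not exceptional, then $|\tilde\Gamma_i'\Delta|\ge\epsilon|r_i|/2$, and it contributes at least $\epsilon^2h^2/4$ to $\|D\tilde\Gamma\Delta\|^2$. Letting $\epsilon$ tend to zero slowly, we get

$$w^{k+1}\setminus W\in\mathcal I,\qquad|w^{k+1}\setminus W|=o(J).\tag{7.13}$$

By (7.10), $W\setminus w^{k+1}\in\mathcal T$. Also, each transition $w^l\to w^{l+1}$, $1\le l\le k$, exchanges at most $3L/2$ points of $W$. So (7.9) and Proposition 7.2 apply to all these transitions.

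Let $B$ be their total number of removals. Their total number of additions is $B+j_{k+1}-j_1\le B+3J$. Summing logarithms gives

$$\log\frac{M_{k+1}}{M_1}\le\frac cJ\Big(2\eta(B+3J)-\frac B{3\eta}\Big)\le6c\eta-\frac{cB}{4\eta J}.$$

As $M_1\le M(W)$, this proves the last condition of (7.11) for $k+1$. On the other hand, $M_{k+1}\ge M(W\cap w^{k+1})\sim Q$ by (7.4), so the left side is at least $-o(1)$. Hence $B=o(\eta J)=o(L)$, and $|W\setminus w^{k+1}|\le L/2+B\le L$. The induction is complete.

The first three claims of the lemma follow from (7.4), (7.11) and (7.13). Finally, by (7.12),
$$\|\beta_k-\beta_0\|\le|\theta_k|(R+|a_0|)+\|\delta_k\|=o(R).\qquad∎$$

### 7.5 Proof of Lemma 4.2

Part 1 reduces the claim to a growth inequality. Parts 2 and 3 prove this inequality for bounded and for diverging $c$.

**Part 1: Reduction.** Normalize strips by $v=(u',-\mu)'$ with $\|u\|=1$. Write $S_k=S(v_k,t_k)$, choosing signs so that $u_{k+1}'u_k\ge0$. Then $t_0=h/R$, $\mu_0\to0$, and

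$$\sum_{i\in w^{k+1}}(z_i'v_{k+1})^2=j_{k+1}t_{k+1}^2/c.\tag{7.14}$$

Consider $S=S(v,t)$ with $|\mu|\le1$ and $t\le1$. Then $\kappa t\le P(S)\le t$. Given $S$, the coordinate $\zeta$ of $(g',y)'$ along $u$ has density at least $e^{-4t}/(2t)$ on $[\mu-t,\mu+t]$. The orthogonal coordinates remain independent standard normal.

Thus each $z'\bar v$ is the sum of a constant, a centred normal variable, and an independent centred variable bounded by $C$ times its standard deviation. With $\Sigma_S=E(zz'\mid S)$, we obtain $\|\Sigma_S\|\le C$ and

$$z'\bar v\text{ has conditional subgaussian norm at most }C(\bar v'\Sigma_S\bar v)^{1/2}.\tag{7.15}$$

Let $\bar v=(\bar u',-\bar\mu)'$ be normalized, $\lambda=\bar u'u\ge0$, and $\bar\zeta=E(\zeta\mid S)$. Then

$$\bar v'\Sigma_S\bar v=1-\lambda^2+\lambda^2\operatorname{Var}(\zeta\mid S)+(\lambda\bar\zeta-\bar\mu)^2\ge e^{-4t}t^2/3.\tag{7.16}$$

We have $\|\bar u-u\|^2\le2(1-\lambda^2)$ and $|\bar\mu-\mu|\le|\lambda\bar\zeta-\bar\mu|+2(1-\lambda)+t$. So (7.16) also gives $\|\bar v-v\|^2\le C\bar v'\Sigma_S\bar v$.

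For a constant $c'>3$, the *growth inequality* at step $k$ is

$$v_{k+1}'\Sigma_{S_k}v_{k+1}\le t_{k+1}^2/c'.\tag{7.17}$$

Put $\varrho=(c'/3)^{1/4}$ and $K_1=C\varrho/(\varrho-1)$. Choose $0<t_*\le1/10$ with $e^{2t_*}\le\varrho$ and $K_1t_*\le1/2$. Call step $k$ *regular* if $t_0,\dots,t_k\le t_*$ and (7.17) holds at all earlier steps. By induction and a geometric sum, at a regular step

$$t_{l+1}\ge\varrho t_l\ \ (l<k),\qquad\|v_k-v_0\|\le K_1t_k,\qquad|\mu_k|\le1.\tag{7.18}$$

It suffices to prove that whp (7.17) holds at every regular step. Indeed, there is then a first $k$ with $t_k>t_*$. If $k\ge1$, (7.16) and (7.17) place $\mu_k$ within $t_k/\sqrt3$ of a point of $[-2,2]$. For $k=0$ this is trivial. Hence $P(S_k)\ge\kappa t_*$.

**Part 2: $c_\infty<\infty$.** Take $c'=(3+c_\infty)/2$. Here $nt_0/p\to\infty$. We claim that for every $\epsilon>0$, whp

$$|P_n(S\cap S')-P(S\cap S')|\le\epsilon t\tag{7.19}$$

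for all strips $S'$ and all $S=S(v,t)$ with $t_0\le t\le t_*$ and $\|v-v_0\|\le K_1t$. The proof splits the sample by distance from the first hyperplane, as in the localization of Balcan and Long (2013).

The initial points contribute $O(p/n)=o(t_0)$, and the other points are i.i.d. with law $P$. Fix $\tau=2^lt_0$ and consider $\tau/2\le t\le\tau$. Let $S^*=S(v_0,A\tau)$, where $A\ge4(1+2K_1)$ is a constant.

Inside $S^*$, apply (T5) conditionally on the number of points in $S^*$. The supremum of $|P_n-P|$ over the sets $S\cap S'\cap S^*$ has expectation at most $C\sqrt{pA\tau/n}$. It exceeds $\epsilon\tau/8$ with probability $O(\sqrt{p/(n\tau)})$.

Outside $S^*$, put $\rho=z'v_0$ and $\lambda=u'u_0\ge1/2$. Let $z^\perp$ and $u^\perp$ be the parts of $(g',y)'$ and $u$ orthogonal to $u_0$. Then
$$z'v=\lambda\rho+(z^\perp)'u^\perp+\lambda\mu_0-\mu,\qquad\|u^\perp\|\le K_1\tau,\qquad|\lambda\mu_0-\mu|\le2K_1\tau.$$
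On $S\setminus S^*$ this forces $|(z^\perp)'u^\perp|\ge|\rho|/4$, so

$$1[z\in S\setminus S^*]\le16\,\big((z^\perp)'u^\perp\big)^2\rho^{-2}\,1[|\rho|>A\tau].$$

Therefore $P(S\setminus S^*)\le16K_1^2\tau/A$. The corresponding number of points is at most $16K_1^2\tau^2\|DG\|^2$. Here $G$ has rows $z_i^\perp$ and is independent of $D=\operatorname{diag}(1[|\rho_i|>A\tau]/|\rho_i|)$.

By Chebyshev's inequality, $\|D\|_F^2\le2n/(A\tau)$ except with probability $O(1/(n\tau))$. Then (T1) with $u^2=n\tau$ bounds the number of points by $CK_1^2n\tau/A$. Choose $A$ large. The failure probabilities sum over $l\ge0$ to $O(\sqrt{p/(nt_0)})\to0$, which proves (7.19).

Now let step $k$ be regular. By (7.18), (7.19) applies to $S_k$. Put $Y=(z'v_{k+1})^2$ and $y_0=v_{k+1}'\Sigma_{S_k}v_{k+1}$. By (7.15), the mean of $\min(Y,y_0/\sqrt\epsilon)$ under $P(\cdot\mid S_k)$ is at least $(1-C\sqrt\epsilon)y_0$. By (7.19), the distribution functions of $Y$ under $P_n(\cdot\mid S_k)$ and $P(\cdot\mid S_k)$ differ by at most $C\epsilon$. Integrating up to $y_0/\sqrt\epsilon$ and using (7.14),

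$$\frac{t_{k+1}^2}c\ge\frac1{|w^{k+1}|}\sum_{i\in w^{k+1}}(z_i'v_{k+1})^2\ge(1-C\sqrt\epsilon)y_0.$$

For small $\epsilon$ and large $p$ this gives (7.17).

**Part 3: $c\to\infty$.** The first strips may now contain far fewer than $p$ new points. We use that most of these points have not been selected before. Take $c'$, and hence $\varrho$, to be a large absolute constant.

By (T2) and Proposition 7.1, whp the following holds for all integers $p^{1/4}\le\ell<p$. The inverse Gram matrix of the first $p-\ell$ initial rows $H_i$ has norm at most $Cp/\ell^2$ and trace at most $2p/\ell$. Adding columns preserves these bounds. So does deleting rows, by interlacing. Let $Z$ have rows $z_i'$. For every subset $B$ of these $p-\ell$ points, therefore,

$$\|Z_B^+\|^2\le Cp/\ell^2,\qquad\|Z_B^+\|_F^2\le2p/\ell.\tag{7.20}$$

Condition on $w^0,\dots,w^k$ and on the observations in $U_k=w^0\cup\dots\cup w^k$. These determine $S_0,\dots,S_k$. The only constraint on the other observations is that they avoid $S_0\cup\dots\cup S_{k-1}$. They are therefore i.i.d., with law $P$ conditioned on this.

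Put $N_l=nt_l$ and $N=N_k$. Suppose that step $k$ is regular and that $|U_{l+1}\setminus U_l|\le2N_l$ for $l<k$. By (7.18), $|U_k|\le n/2$, and the earlier strips have total probability at most $(C/\varrho)P(S_k)$. So $F=U_{k+1}\setminus U_k$ satisfies

$$\kappa N\le|F|\le2N,$$

except with probability $Ce^{-\kappa N}$. Given $F$, its observations are i.i.d. from $P$ conditioned on $S_k\setminus\bigcup_{l<k}S_l$. For large $\varrho$, (7.15) and Cauchy–Schwarz place their second moment matrix between $\Sigma/2$ and $2\Sigma$, where $\Sigma=\Sigma_{S_k}$. They also satisfy (7.15).

Since $s=o(N_0)$, we have $\sum_{l\le k+1}j_l\le CN$. Step $l$ removes at most $j_l/c$ points, because each contributes more than $c\sigma_l^2$ to $M_l=j_l\sigma_l^2$. Hence $|w^0\setminus w^{k+1}|=o(N)$.

Let $\ell=\lceil\epsilon N\rceil$ for a small absolute constant $\epsilon$. Let $B$ consist of those of the first $p-\ell$ initial points that lie in $S_k$, with $B=\emptyset$ if $\ell\ge p$. This set is fixed by the conditioning, and $\dim\ker Z_B\le2\epsilon N$.

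Apply (T4) to the whitened rows of $Z_F$ with $u^2=\epsilon N$, once on $\ker Z_B$ and once on the image of the unit ball under $Z_B^+$. With (7.20), except with probability $Ce^{-\kappa N}$,

$$\|Z_Fv\|^2\ge\kappa N\,v'\Sigma v\quad(v\in\ker Z_B),\qquad\|Z_FZ_B^+\|^2\le Cp/N.\tag{7.21}$$

Split $v_{k+1}=v^{(1)}+v^{(2)}$, where $v^{(2)}=Z_B^+Z_Bv_{k+1}$ and $v^{(1)}\in\ker Z_B$. Let $\Xi\le CNt_{k+1}^2/c$ be the sum in (7.14). Both $B$ and $F$ are contained in $w^{k+1}$, so (7.20) and (7.21) give

$$\|v^{(2)}\|^2\le\frac{Cp}{N^2}\,\Xi,\qquad\kappa N\,v^{(1)\prime}\Sigma v^{(1)}\le\|Z_Fv^{(1)}\|^2\le C\Big(1+\frac pN\Big)\Xi .$$

Consequently

$$v_{k+1}'\Sigma v_{k+1}\le C\Big(\frac1c+\frac p{cN_0}\Big)t_{k+1}^2 .$$

The factor tends to zero because $c\to\infty$ and $cN_0/p\ge c\alpha\to\infty$. This proves (7.17), and the bound on $|F|$ continues the induction. The failure probabilities sum to at most $\sum_kC\exp(-\kappa\varrho^kN_0)\to0$. ∎

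### 7.6 Proof of Lemma 4.3

**Step 1: Uniform approximation.** We first show that, in probability,

$$\sup_S\|P_nzz'1_S-Pzz'1_S\|\to0.\tag{7.22}$$

For unit $v$ and fixed $A$,
$$\min((z'v)^2,A)1_S=\int_0^A1_S\,1[(z'v)^2>x]\,dx.$$
The empirical mean of this function converges uniformly in $v$ and $S$ by (T5). The remainder is at most $(z'v)^2-\min((z'v)^2,A)$. By (T1) and (T5), the empirical mean of this bound converges uniformly to its expectation, which is at most $C/A$. This proves (7.22).

For unit $v$ we have $P\{|z'v|\le\epsilon\}\le C\epsilon$. So if $P(S)\ge\epsilon_0$, the eigenvalues of $Pzz'1_S$ lie between a positive constant depending on $\epsilon_0$ and one. On such matrices the LS coefficient and the residual variance are Lipschitz functions, with constants independent of $p$. The coefficient is bounded, and the variance is bounded above and away from zero. The correction for degrees of freedom is negligible since $p/n\to0$. Hence the sample fit on $S$ differs from the population fit by $o_P(1)$, uniformly over these strips.

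If $c_\infty=\infty$, the strip of any such fit has probability $1-o(1)$. By induction this holds for all later strips, and (3.3) follows.

**Step 2: $c_\infty<\infty$.** In this step write $c$ for $c_\infty$. The difference amounts to a factor $1+o(1)$ in $\sigma^2$. For $\vartheta=(\beta,\sigma^2)$ define

$$\Phi(\vartheta)=\sigma^{-2/(c-1)}\,P\big(c-(y-x'\beta)^2/\sigma^2\big)_+ .$$

This is a population counterpart of the function in the proof of Hennig's Theorem 3.2. Conditioning on the strip $S$ of $\vartheta$ leaves the covariates orthogonal to the slope centred and independent of the rest. So $f$ and $\Phi$ reduce to those of the model with $p=1$, and the following compactness arguments are uniform in $p$.

The function
$$(\bar\beta,\bar\sigma^2)\mapsto\bar\sigma^{-2/(c-1)}P\,1_S\big(c-(y-x'\bar\beta)^2/\bar\sigma^2\big)$$
is at most $\Phi$ and agrees with it at $\vartheta$. Differentiation shows that its unique maximizer is $f(\vartheta)$. Hence $\Phi(f(\vartheta))>\Phi(\vartheta)$ unless $\vartheta=\vartheta_*:=(0,\sigma_*^2)$.

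Both $f$ and $\Phi$ are continuous, and $0<\Phi\le c\sigma^{-2/(c-1)}P(S)$. Further, $P(S)\le\min(1,\sqrt c\,\sigma)$, and $P(S)\to0$ as $\|\beta\|\to\infty$ with $\sigma$ bounded. Since $c>3$, each set $\{\Phi\ge\epsilon\}$ is compact, and $P(S)$ is bounded below on it.

Choose $0<\epsilon<\Phi(\vartheta_*)$ so small that whp all the first fits from Step 1 lie in $\{\Phi\ge\epsilon\}$. The minimum of $\Phi\circ f$ on this set exceeds $\epsilon$. By Step 1, applied with a smaller $\epsilon_0$, the sample iteration is uniformly close to $f$ there. So whp no run leaves the set.

At the end of a run, $\|f(\vartheta)-\vartheta\|=o_P(1)$. Compactness and uniqueness of the fixed point give $\vartheta\to\vartheta_*$. Then (T5) gives $|w^\infty|/n\to m_*$. ∎

### 7.7 Proof of Theorem 4.4

By Lemma 3.1 and (3.2), $\sigma_0\asymp_P1$ and $a_0/R\to0$ in probability. The quantities $J/\sqrt p$, $J/s$ and $c\alpha J/s\asymp_P(cn/p)^2$ tend to infinity, and $c\alpha\asymp_P\sqrt\Lambda$. Lemmas 4.1 and 4.2 hold along every admissible deterministic sequence, so they may be integrated over $(\beta_0,\sigma_0)$.

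Part (a) follows from Lemmas 4.2 and 4.3. Part (b) follows from Lemma 4.1, where $\Lambda\to0$ implies $s=o(p)$ and thus $\|\beta_0\|\sim R\to\infty$.

In (c), $c=o(p^{1/3})$, and $c\alpha$ converges in law, jointly with $\sigma_0$, to a positive multiple of $\sigma_0\chi_{s+1}$ with independent factors. For each $\epsilon>0$, the event

$$\{\sigma_0\le1,\ |a_0|/R\le p^{-1/4},\ \epsilon\le c\alpha\le2\epsilon\}$$

therefore has positive limiting probability. For some $\epsilon$ and all large $p$, the conditional probability of $|w^\infty|\le2p$ is at least $1/2$ throughout this event. Otherwise there would be a subsequence of counterexamples with $\epsilon\to0$ arbitrarily slowly, and it would contradict Lemma 4.1. The same argument with $c\alpha\ge1/\epsilon$ and Lemma 4.2, followed by Lemma 4.3, gives the other claim. ∎

### 7.8 Proof of Corollaries 5.1 and 5.2

By Lemma 3.1 and Theorem 4.4(b), the ratio in Corollary 5.1(a) converges in law to $|N|\chi_2$, with $N$ standard normal and independent of $\chi_2$. The characteristic function of $N\chi_2$ is $1/(1+t^2)$, so its absolute value is standard exponential.

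For Corollary 5.1(b), fix $0<\epsilon<1$. All $\binom n{p+2}$ starts have the same distribution. By Theorem 4.4(b) and Markov's inequality, whp at least half of them end in an FPC $w$ with $|w|\le2p$ and $|w^0\setminus w|\le\epsilon p$. A given $w$ arises in this way from at most $2^{2p}(en/(\epsilon p))^{\epsilon p}$ starts. So the logarithm of the number of FPCs is at least $(1-\epsilon)p\log(n/p)-O(p)$.

Conversely, in any dataset a set $\{i:|y_i-x_i'\beta|\le t\}$ is determined by which of $2n$ affine functions of $(\beta,t)\in\mathbb R^{p+2}$ are nonnegative. By the Sauer–Shelah lemma there are at most $(2en/(p+2))^{p+2}$ such patterns.

In Corollary 5.2 the first strip has normalized half-width $\sqrt{cp/s}\,\sigma_0/R\asymp_P\sqrt c$ and offset $a_0/R\to0$. Its $P$-measure is thus bounded away from zero in probability, and Lemma 4.3 applies. ∎
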